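# ADAPTATION TO AN ARBITRARY ERROR LAW UNDER INTEGRATED SQUARED ERROR FOR REGRESSION FUNCTIONS OF BOUNDED $p$-VARIATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function of bounded $p$-variation is observed on a fixed quasi-uniform design. The errors are independent, identically distributed and centred, with a given bound on the moment of order $q$, $2\le q\le\infty$. Nothing else is assumed about their law. For every such law the minimax mean integrated squared error is expressed, up to a factor $\ln^2n$, through the sample size of a testing problem. It is proved that one estimator can attain this risk for all these laws, up to a power of $\ln n$, if and only if $p\ge1+2/p+2/q$. Under a fourth-moment condition the critical index is $(3+\sqrt{41})/4$. Below the critical index every sequence of estimators loses a power of $n$, for some fixed law and infinitely many $n$.

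*Mathematics Subject Classification.* 62G08, 62C20.

Consider the regression model

$$Y_i=\mu(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\quad n\ge4. \tag{1}$$

The points $-\pi=x_0<x_1<\dots<x_n=\pi$ are known and satisfy $b^{-1}\le n(x_i-x_{i-1})\le b$ for a fixed $b$, as do the quantiles of a positive continuous density. The errors are independent with a common law $F\in\mathcal F_q$. Here $2\le q\le\infty$, and $\mathcal F_q$ consists of all laws with $E\varepsilon_1=0$ and $E|\varepsilon_1|^q\le A^q$, where $A>0$ is fixed. For $q=\infty$ the last condition means $|\varepsilon_1|\le A$.

For a function or a finite sequence $g$ put

$$v_p(g)=\sup_{y_0<\dots<y_k}\Big(\sum_j|g(y_j)-g(y_{j-1})|^p\Big)^{1/p},\qquad \|g\|=\max\{\sup|g|,\ v_p(g)\}.$$

We assume that $\mu$ belongs to the Wiener class $V_p=\{\mu:\|\mu\|\le1\}$, $1\le p<\infty$, which comes from the theory of trigonometric series [2]. The case $p=1$ is that of bounded variation. Hölder functions of order $1/p$ have finite $p$-variation. In particular, a Lipschitz function of $d$ variables read along a Hilbert curve has finite $d$-variation.

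The risk of an estimator, and the minimax risk when $F$ is known, are

$$R_n(\hat\mu,F)=\sup_{\mu\in V_p}E\int_{-\pi}^{\pi}[\hat\mu(x)-\mu(x)]^2dx,\qquad R_n^*(F)=\inf_{\hat\mu}R_n(\hat\mu,F).$$

Nadaraya [1] studied the model (1) with a finite fourth moment. He showed that the integrated squared error of the trigonometric projection estimator is asymptotically normal, with parameters that depend on $F$ only through its variance. The best possible error depends on $F$ much more strongly: a jump of the density, an atom, or some finer structure can change its order. This raises the question of how much of that accuracy remains available when $F$ is unknown.

The question of adaptation goes back to Stein [3]. Stone [4] answered it for a centre of symmetry, and Linton and Xiao [5] for kernel regression with a smooth error density. There the target is the constant given by the Fisher information. Faster rates for one-sided errors were obtained in [6], and the estimator of [7] adapts to the exponent of $F$ at its endpoint. The $\rho$-estimators of [8] allow an unknown error density, with bounds that involve its approximation by a model. For a location parameter, [9] gives bounds in terms of the Fisher information of a smoothed law. Compton and Valiant [10] show that the two-point testing rate is nearly attainable adaptively for mixtures of symmetric log-concave laws with a common centre, but not for all symmetric unimodal laws. Linear regression is considered in [11].

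In this paper no density, symmetry or shape is assumed, and the comparison is made with $R_n^*(F)$ itself. Theorem 1 evaluates $R_n^*(F)$ up to a logarithmic factor. Theorems 2 and 3 show that adaptation over $\mathcal F_q$, up to a power of $\ln n$, is possible exactly when

$$p\ge1+\frac2p+\frac2q,\qquad\text{that is,}\qquad p\ge p_q=\frac12+\frac1q+\sqrt{\Big(\frac12+\frac1q\Big)^2+2}. \tag{2}$$

Thus $p_\infty=2$, $p_4=(3+\sqrt{41})/4$ and $p_2=1+\sqrt3$.

The proofs use pairwise tests in the manner of Le Cam [12] and Birgé [13], testing between convex hulls as in [14], Assouad's method [15], moment matching for normal mixtures [16], and linear aggregation [17]. Gaussian smoothing of an unknown law appears in [9], and hiding fine structure in the law appears in [10]. The main additional steps are the convolution argument of Lemma 3 and the construction in Theorem 3.

Below, $C$ denotes positive constants depending only on $p,q,A,b$. We write $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. Denote by $F^\ell$ the product law on $\mathbb R^\ell$, by $\delta_c$ the unit mass at $(c,\dots,c)$, and by $\mathcal W(\ell,\rho)$ the set of probability laws on $\{g\in\mathbb R^\ell:\|g\|\le\rho\}$. For $0<t\le1$ let $\ell_F(t)$ be the least $\ell\ge1$ such that

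$$\mathrm{TV}(F^\ell*\lambda,\ F^\ell*\lambda'*\delta_c)\ge\tfrac12\quad\text{for all }\lambda,\lambda'\in\mathcal W(\ell,t/4),\ \ t\le c\le4t. \tag{3}$$

This is the number of observations needed to detect a shift of order $t$ when the regression function is allowed to blur the errors. By discarding coordinates we see that (3) holds for all $\ell\ge\ell_F(t)$. Comparing the sample mean with $t/2$ and using Chebyshev's inequality gives

$$\ell_F(t)\le C_0t^{-2},\qquad C_0=64A^2+1. \tag{4}$$

Denote

$$\Theta_n(F)=\sup_{0<t\le1}t^2\min\Big\{1,\frac{\ell_F(t)}{nt^p}\Big\},\qquad e_n=n^{-\min(1,2/p)}.$$

If $\ell_F$ is replaced by 1, the supremum equals $e_n$. Hence

$$1/n\le e_n\le\Theta_n(F)\le\min\{1,\ Cn^{-2/(p+2)}\}. \tag{5}$$

**Lemma 1.** (a) *A sequence made of $k$ consecutive pieces, each of norm at most $\rho$, has norm at most $3\rho k^{1/p}$.*

(b) *Let $\nu\in\mathbb R^m$ and $\|\nu\|\le1$. Then $\{1,\dots,m\}$ can be divided into at most $1+\rho^{-p}$ intervals, on each of which $\|\nu-u\|\le2\rho$ for some constant $u\in\rho\mathbb Z\cap[-1,1]$.*

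*Proof.* (a) In a sum defining $v_p^p$, the increments inside pieces contribute at most $k\rho^p$. There are fewer than $k$ other increments, and each is at most $2\rho$ in absolute value.

(b) Going from left to right, take maximal intervals on which $v_p\le\rho$. Each of them except the last, when extended by one point, has $v_p^p>\rho^p$. The extended intervals overlap only at endpoints, so there are at most $\rho^{-p}$ of them. On each interval obtain $u$ by rounding the first value of $\nu$ towards zero. $\square$

In the next two lemmas, $0<t\le1$ and an integer $1\le\ell\le C_0t^{-2}$ are fixed. Put

$$\rho=t/20,\qquad\tau=c_p\,\rho\,\ell^{-1/p},\qquad\Gamma=N(0,\tau^2I_\ell).$$

Since $\|g\|\le2(\sum|g_i|^p)^{1/p}$, Markov's inequality allows us to choose $c_p>0$, depending only on $p$, so that

$$\Gamma\{\|g\|>\rho\}\le1/8. \tag{6}$$

We say that $G$ *represents* $F$ if $\mathrm{TV}(F^\ell*\Gamma,G^\ell*\Gamma)\le1/32$. A *net* of a family $\mathcal G$ is a finite subset of $\mathcal G$ containing a representative of each of its members.

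**Lemma 2.** *Every nonempty family $\mathcal G\subset\mathcal F_q$ has a net $\mathcal N$ with*

$$\ln|\mathcal N|\le Ct^{-1-2/p-2/q}\ln^2(2/t). \tag{7}$$

*Proof.* Put $\beta=1/(64\ell)$ and $B=A\beta^{-1/q}$. Every law in $\mathcal F_q$ has mass at most $\beta$ outside $[-B,B]$. Divide this segment into $H$ intervals $J$ of length at most $\tau$, where

$$H\le2B/\tau+1\le C\ell^{1/p+1/q}/t\le Ct^{-1-2/p-2/q}.$$

Choose $y_J\in J$ and put $m_{Jj}(F)=\int_J((y-y_J)/\tau)^j\,dF(y)$.

Let $\varphi$ be the $N(0,\tau^2)$ density. The Hermite polynomial of degree $j$ has squared norm $j!$, so $\tau^j\int|\varphi^{(j)}|\le\sqrt{j!}$. Expanding $\varphi(\cdot-y)$ about $y_J$ for $y\in J$, we obtain

$$\int|F*\varphi-G*\varphi|\le2\beta+\sum_J\sum_{j\ge0}\frac{|m_{Jj}(F)-m_{Jj}(G)|}{\sqrt{j!}}.$$

The terms with $j\ge j_0$ contribute at most $2\sum_{j\ge j_0}(j!)^{-1/2}$. This is at most $\beta$ for some $j_0\le C\ln(2\ell)$.

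Group the laws of $\mathcal G$ according to the integer parts of the numbers $Hj_0m_{Jj}/\beta$, $j<j_0$. For two laws in one group the integral above is at most $4\beta$. Consequently $\mathrm{TV}(F^\ell*\Gamma,G^\ell*\Gamma)\le2\beta\ell=1/32$. There are at most $(CHj_0/\beta)^{Hj_0}$ groups, and we take one law from each. $\square$

The origin of (2) can now be seen. At accuracy $t$, the regression function is described by about $t^{-p}$ numbers, and the relevant part of the error law by about $t^{-1-2/p-2/q}$ numbers. We still have to show that a wrong law cannot make up for a wrong regression function.

Call a number $c$ *concealed* for the pair $(G,G')$ if

$$\mathrm{TV}(G^\ell*\Gamma*\lambda,\ (G')^\ell*\Gamma*\lambda'*\delta_c)<1/8\quad\text{for some }\lambda,\lambda'\in\mathcal W(\ell,2\rho). \tag{8}$$

Otherwise call it *visible*. Interchanging $G$ and $G'$ replaces $c$ by $-c$ in these definitions.

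**Lemma 3.** (a) *Let $\ell\ge\ell_G(t)$, and let $G'$ be arbitrary. If $c_1$ and $c_2$ are concealed for $(G,G')$, then $|c_1-c_2|\notin[t,4t]$.*

(b) *If $c$ is visible, there are a measurable $\psi:\mathbb R^\ell\to[0,1]$ and a number $s$ such that, for all $\|g\|\le2\rho$ and $\varepsilon\sim F^\ell$,*

$$E\psi(\varepsilon+g)\le s-\tfrac1{32}\quad\text{if }G\text{ represents }F,$$

$$E\psi(\varepsilon+g+c)\ge s+\tfrac1{32}\quad\text{if }G'\text{ represents }F.$$

*Proof.* (a) Let $c_1\ge c_2$, and let (8) hold for $c_k$ with $\lambda_k,\lambda_k'$, $k=1,2$. Convolve both measures of the first relation with $\lambda_2'$, and both measures of the second with $\lambda_1'*\delta_{c_1-c_2}$. Convolution does not increase total variation distance. The two measures involving $G'$ both become

$$(G')^\ell*\Gamma*\lambda_1'*\lambda_2'*\delta_{c_1}.$$

The triangle inequality therefore eliminates $G'$:

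$$\mathrm{TV}\big(G^\ell*\Gamma*\lambda_1*\lambda_2',\ G^\ell*\Gamma*\lambda_2*\lambda_1'*\delta_{c_1-c_2}\big)<1/4.$$

Replace $\Gamma$ in both places by its conditional law on $\{\|g\|\le\rho\}$. By (6) the distance stays below $1/2$. Both blurring laws now belong to $\mathcal W(\ell,5\rho)=\mathcal W(\ell,t/4)$. By (3), $c_1-c_2\notin[t,4t]$.

(b) As $\lambda$ and $\lambda'$ vary, the densities of the two measures in (8) run through two convex subsets of $L_1(\mathbb R^\ell)$ at distance at least $1/4$. By the Hahn–Banach theorem there are a function $0\le\psi_0\le1$ and a number $s$ such that the mean of $\psi_0$ is at most $s-1/16$ on the first set and at least $s+1/16$ on the second. Take $\psi=\psi_0*\Gamma$. Passing from a representative to $F$ changes the mean by at most $1/32$. $\square$

From now on $m=\lfloor n/2\rfloor$, $Z_i=Y_{2i-1}$ and $\nu_i=\mu(x_{2i-1})$ for $i\le m$. Note that $\|\nu\|\le1$.

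**Lemma 4.** *Let $1/n\le\theta\le1$ and $\Lambda\ge\ln n$. Let $\mathcal G\subset\mathcal F_q$ be a nonempty family on which $\Theta_n\le\theta$. Suppose that, for all $\sqrt\theta<t\le1$ and $\ell\le C_0t^{-2}$, it has a net with $\ln|\mathcal N|\le\Lambda t^{-p}$. Then there is an estimator $\hat\nu$ based on $Z_1,\dots,Z_m$ such that, for all $F\in\mathcal G$ and $\mu\in V_p$,*

$$E\min_{c\in\mathbb R}\sum_{i=1}^m(\hat\nu_i-\nu_i-c)^2\le C\Lambda n\theta\ln n. \tag{9}$$

*Proof.* We may assume $\theta<1$. Consider the scales $t=1,\frac12,\frac14,\dots$ that exceed $\sqrt\theta$. There are at most $C\ln n$ of them. At scale $t$ take $\rho=t/20$ and $\ell=\ell_t=\max_{G\in\mathcal G}\ell_G(t)$. Since $\Theta_n(G)\le\theta<t^2$, the definition of $\Theta_n$ and (4) give

$$\ell_t\le\min\{n\theta t^{p-2},\ C_0t^{-2}\}. \tag{10}$$

A *skeleton* $u$ is a partition of $\{1,\dots,m\}$ into at most $1+\rho^{-p}$ intervals, with a value from $\rho\mathbb Z\cap[-1,1]$ assigned to each interval. A *candidate* is a pair $(G,u)$ with $G$ in the net. If $M_t$ is the number of candidates, then

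$$N_t:=\lceil512\ln(n^2M_t)\rceil\le C\Lambda t^{-p}. \tag{11}$$

Cut $\{1,\dots,m\}$ into consecutive windows of length $\ell_t$ and a shorter remainder. Given two candidates $(G,u)$ and $(G',u')$, call a window *regular* if it lies inside one interval of each partition. On a regular window the offset $c=u'-u$ is a single number. Call the window *useful* if it is regular and its offset is visible for $(G,G')$.

Every pair of candidates having at least $N_t$ useful windows is compared once, in an order fixed in advance. The comparison uses the statistic

$$\sum_{W\text{ useful}}\big[\psi_W(Z_W-u)-s_W\big],$$

where $Z_W=(Z_i)_{i\in W}$, and $\psi_W,s_W$ are given by Lemma 3(b) for the offset of $W$. The first candidate loses if this sum is positive. Otherwise the second loses.

Fix a *true* candidate, consisting of a representative of $F$ and the skeleton of $\nu$ from Lemma 1(b). The errors in different windows are independent. By Lemma 3(b) and Hoeffding's inequality, the true candidate loses a given comparison with probability at most $e^{-N_t/512}\le(n^2M_t)^{-1}$. Hence the event $\Omega$ that it is unbeaten at every scale has probability at least $1-Cn^{-2}\ln n$.

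Let $\hat\nu$ be any vector with $\|\hat\nu\|\le1$ that, at every scale, is within $2\rho$ in the maximum norm of the skeleton of some unbeaten candidate. If there is none, put $\hat\nu=0$. The choice depends only on the outcomes of finitely many comparisons, so it is measurable. On $\Omega$ a suitable vector exists, because $\nu$ is one.

Assume that $\Omega$ occurs, and put $\zeta=\hat\nu-\nu$. At scale $t$, the true candidate and the candidate attached to $\hat\nu$ are both unbeaten. They therefore have fewer than $N_t$ useful windows. Let $E_t$ be the union of their useful windows, their non-regular windows and the remainder. By (10) and (11),

$$|E_t|\le\ell_t(N_t+2\rho^{-p}+1)\le C\Lambda n\theta/t^2. \tag{12}$$

For $i\notin E_t$ the number $\zeta_i$ is within $4\rho=t/5$ of a concealed offset. So Lemma 3(a) gives

$$|\zeta_i-\zeta_j|\notin[3t/2,3t]\qquad(i,j\notin E_t).$$

Put $E_t^*=\bigcup_{t'\ge t}E_{t'}$. This set also satisfies $|E_t^*|\le C\Lambda n\theta/t^2$. We always have $|\zeta_i-\zeta_j|\le2$, and the segments $[3t'/2,3t']$, $t'\ge t$, cover $[3t/2,3]$. Thus the oscillation of $\zeta$ outside $E_t^*$ is less than $3t/2$.

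Let $c$ be a median of $\zeta_1,\dots,\zeta_m$. If $|E_t^*|<m/2$, then $c$ lies between two values taken by $\zeta$ outside $E_t^*$. Whether or not this is the case,

$$\#\{i:|\zeta_i-c|\ge3t/2\}\le2|E_t^*|.$$

The smallest scale is at most $2\sqrt\theta$. Therefore

$$\sum_i(\zeta_i-c)^2\le9m\theta+\sum_t18t^2|E_t^*|\le C\Lambda n\theta\ln n.$$

Outside $\Omega$ we have $\sum\zeta_i^2\le4m$, and (9) follows. $\square$

**Lemma 5.** *Let $\hat\nu^{(1)},\dots,\hat\nu^{(J)}$ be estimators based on $Z_1,\dots,Z_m$. There is an estimator $\hat\mu$ such that, for all $F\in\mathcal F_q$, $\mu\in V_p$ and $j\le J$,*

$$E\int_{-\pi}^{\pi}(\hat\mu-\mu)^2dx\le\frac Cn\Big(E\min_c\sum_i(\hat\nu_i^{(j)}-\nu_i-c)^2+J\Big)+Ce_n.$$

*Proof.* Let $\tilde\nu$ be the orthogonal projection of $(Y_{2i})_{i\le m}$ onto the span $\mathcal L$ of the vectors $\hat\nu^{(j)}$ and $(1,\dots,1)$. Put $\nu_i'=\mu(x_{2i})$. The space $\mathcal L$ is independent of the errors with even indices, so

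$$E\sum_i(\tilde\nu_i-\nu_i')^2\le E\operatorname{dist}^2(\nu',\mathcal L)+(J+1)A^2.$$

Set $\hat\mu=\tilde\nu_i$ on $I_i=(x_{2i-2},x_{2i}]$, extending the last interval to $\pi$. Then $|I_i|\le3b/n$. The oscillations $o_i$ of $\mu$ on the $I_i$ satisfy $\sum o_i^p\le1$, and hence $\sum o_i^2\le ne_n$. It remains to use the inequalities $|\nu_i-\nu_i'|\le o_i$ and $|\mu-\nu_i'|\le o_i$ on $I_i$. $\square$

**Theorem 1.** *For all $p\ge1$, $2\le q\le\infty$ and $F\in\mathcal F_q$,*

$$C^{-1}\Theta_n(F)\le R_n^*(F)\le C\,\Theta_n(F)\ln^2n.$$

*Proof.* For the upper bound apply Lemma 4 with $\mathcal G=\{F\}$, $\theta=\Theta_n(F)$ and $\Lambda=\ln n$. Then use Lemma 5 and (5).

For the lower bound, consider first two functions in $V_p$ that vanish at all design points. One equals $(2n+2)^{-1/p}$ at all other points. The other is half the indicator of $(x_0,x_1)$. Neither can be distinguished from zero, so $R_n^*(F)\ge C^{-1}e_n$.

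Now fix $t$ and put $k_0=\lfloor(15t)^{-p}\rfloor-1$. If $k_0<1$ or $\ell_F(t)=1$, then $\ell_F(t)\le C$ by (4). The term of $\Theta_n(F)$ corresponding to $t$ is then at most $Ce_n$. In the remaining case put

$$\ell=\min\{n,\ell_F(t)-1\},\qquad k=\min\{k_0,\lfloor n/\ell\rfloor\},$$

so that $k\ell\ge C^{-1}\min\{n,t^{-p}\ell_F(t)\}$. Choose $\lambda,\lambda',c$ for which (3) fails.

Take $k$ consecutive windows of $\ell$ design points, starting at $x_1$, and independent fair bits $\omega_1,\dots,\omega_k$. Independently for each $j$, draw the values of $\mu$ in window $j$ from $\lambda$ if $\omega_j=0$, and from $\lambda'*\delta_c$ if $\omega_j=1$. Let $\mu$ vanish at the other design points and be constant on each $(x_{i-1},x_i]$, with $\mu(x_0)=\mu(x_1)$. By Lemma 1(a), $\|\mu\|\le15t(k+1)^{1/p}\le1$.

On the interval $I_j$ covered by window $j$ we have $\mu\le t/4$ if $\omega_j=0$, and $\mu\ge3t/4$ if $\omega_j=1$. Given any $\hat\mu$, guess $\omega_j$ by comparing the average of $\hat\mu$ over $I_j$ with $t/2$. A wrong guess implies

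$$\int_{I_j}(\hat\mu-\mu)^2dx\ge\frac{\ell t^2}{16bn}.$$

The other observations are independent of $\omega_j$ and of window $j$. Since (3) fails, the guess is wrong with probability at least $1/4$. Thus $R_n^*(F)\ge k\ell t^2/(64bn)$. Taking the supremum over $t$ completes the proof. $\square$

**Theorem 2.** *Let $2\le q\le\infty$ and $p\ge p_q$. There is an estimator $\hat\mu_n$, depending only on the data, the design and $p,q,A$, such that*

$$R_n(\hat\mu_n,F)\le C\,R_n^*(F)\ln^3n\qquad\text{for every }F\in\mathcal F_q.$$

*If $p>p_q$, then $\ln^3n$ can be replaced by $\ln^2n$.*

*Proof.* For each $\theta=2^{-j}\in[1/n,1]$ consider the family $\mathcal G_\theta=\{G\in\mathcal F_q:\Theta_n(G)\le\theta\}$, omitting those that are empty. By (2) and (7), it satisfies the assumptions of Lemma 4 with $\Lambda=C\ln^2n$. If $p>p_q$, we can take $\Lambda=C\ln n$.

Combine the resulting estimators, at most $C\ln n$ in number, by Lemma 5. This construction does not involve $F$. By (5), for each $F$ one of the values of $\theta$ satisfies $\Theta_n(F)\le\theta<2\Theta_n(F)$. Hence

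$$R_n(\hat\mu_n,F)\le C\Lambda\,\Theta_n(F)\ln n, \tag{13}$$

and the lower bound of Theorem 1 gives the assertion. $\square$

**Corollary.** *Let $p\ge p_q$ and $F\in\mathcal F_q$. Suppose that for some $y$ and $\alpha\ge0$*

$$\liminf_{u\downarrow0}u^{-\alpha}F([y,y+u])>0,\qquad\lim_{u\downarrow0}u^{-\alpha}F([y-u,y))=0.$$

*Then $R_n(\hat\mu_n,F)=O(n^{-2/(p+\alpha)}\ln^3n)$.*

Indeed, consider the event that some coordinate lies in $[y-t/4,y+t/2]$. Under the first law in (3), it occurs as soon as one error lies in $[y,y+t/4]$. Under the second, it requires an error in $[y-9t/2,y-t/4]$. So (3) holds for small $t$ when $\ell$ is a sufficiently large constant multiple of $t^{-\alpha}$. Together with (4) this gives $\ell_F(t)=O(t^{-\alpha})$. Since $p\ge2$, the claim follows from (13).

The same estimator thus has, up to logarithms, risk at most $n^{-2/(p+2)}$ for every law in $\mathcal F_q$, and at most $n^{-2/(p+1)}$ for uniform errors. For any fixed law with an atom it has the noiseless order $n^{-2/p}$.

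We now show that condition (2) is necessary, even if uniformity in $F$ is not required.

**Theorem 3.** *Let $2\le q\le\infty$ and $1\le p<p_q$. There is $\kappa=\kappa(p,q)>0$ with the following property. For every sequence of estimators $\hat\mu_n$ there is a symmetric law $F\in\mathcal F_q$, having a density and not depending on $n$, such that for infinitely many $n$*

$$R_n(\hat\mu_n,F)\ge\frac{n^{-2/(p+2)}}{C\ln^2n},\qquad R_n^*(F)\le n^{-2/(p+2)-\kappa}.$$

*Proof.* The law is built in stages, each serving one sample size. A stage has a lattice part and a rare part concentrated near many random points. An error from the lattice part reveals $\mu$ modulo the lattice step. If the law is known, this identifies a neighbouring error from the rare part, and so reveals $\mu$ itself. If the law is unknown, the random points are too numerous to be learned.

Put $a=1/p+1/q$. By assumption $1+2a-p>0$. Fix $0<\gamma<1/(2p)$ such that

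$$\gamma\,[2p+5+a(p+1)]<1+2a-p. \tag{14}$$

For $j\ge1$ put $A_j=16^{-j}A$ and $\alpha_j=999\cdot1000^{-j}$. Let $\eta_j$ be a power of $1/2$, to be chosen below. Omitting the index $j$ where no confusion arises, define

$$n=\lceil\eta^{-p-2}\rceil,\quad L=\ln n,\quad D=\eta^{-\gamma},\quad T=D\eta,\quad w=D^{p+1}\eta^2,$$

$$r=5Tw^{1/p},\qquad K=\lceil D^{2p+3}\eta^{-p}\rceil,\qquad B=\tfrac14A_jw^{-1/q}.$$

Since $\gamma<1/(2p)$, we have $w\le\eta$, and $Dr/\eta\to0$ as $\eta\to0$. We can therefore choose $\eta_1,\eta_2,\dots$ successively so small that

$$\eta_j\le\tfrac12\eta_{j-1}^2,\qquad4r<\eta/D,\qquad T\le\min\{1,10^{-4}A_j\},\qquad\alpha_j^{-1}+A_j^{-1}+\sum_{k<j}r_k^{-2}\le L. \tag{15}$$

For $q<\infty$ we also require $B_j\ge\max\{A,4B_{j-1}\}$. Conditions involving the index $j-1$ are omitted when $j=1$.

Stage $j$ is made of three laws.

* $P_j$ is the law on $\eta\mathbb Z$ with weights proportional to $f^2(|y|/A_j)$, where $f$ is the tent function with support $[1/16,1/8]$.
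* $Q_j$ is the uniform law on the points $\pm z_1,\dots,\pm z_K$. The $z_l$ are uniform on $[B,2B]$ and independent, both within a stage and between stages.
* $S_j$ has density proportional to $(r-|y|)_+^2$.

Define the random law

$$F=\sum_{j\ge1}\alpha_j\big[(1-w_j)P_j+w_jQ_j\big]*S_j.$$

It is symmetric and has a density. A random variable with the law of stage $j$ has $L_q$ norm at most $A_j/8+A_j/2+r_j\le A$. Hence $F\in\mathcal F_q$.

Any two of the segments $[A_j/16,A_j/8]$, $[B_j,2B_j]$, belonging to stages $j$ and $k$, are at distance at least $\max\{A_j,A_k\}/32$. Suppose that an error is shifted by at most $5T_j$. By (15), one can still tell from its value whether it came from $P_j*S_j$, from $Q_j*S_j$, or from neither.

*The risk when $F$ is known.* Fix a large $j$. Call $z_l$ *isolated* if no other point $z_{l'}$ of stage $j$ satisfies

$$|z_l-z_{l'}|\le12T,\qquad\operatorname{dist}(z_l-z_{l'},\eta\mathbb Z)\le6r.$$

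These conditions restrict $z_{l'}$ to a set of measure at most $CDr$. By (14), the probability that $z_l$ is not isolated is at most

$$CKDr/B\le CL\,D^{2p+5+a(p+1)}\eta^{1+2a-p}\to0\qquad(j\to\infty).$$

Let $\Omega_j$ be the event that at most $K/20$ of the points fail to be isolated. By Markov's inequality, $P(\Omega_j)\to1$. We claim that on $\Omega_j$

$$\ell_F(t)\le CL^2/w\qquad\text{for }\eta/D\le t\le T. \tag{16}$$

Under either hypothesis in (3), and conditionally on the blur, we observe $X_i=g_i+\varepsilon_i$, where $|g_i|\le5T$ and $v_p(g)\le T/4$. Call a pair $(i,i+1)$ with $i$ odd *marked* if $\varepsilon_i$ comes from $Q_j*S_j$ and $\varepsilon_{i+1}$ from $P_j*S_j$. Marked pairs can be recognized from the data. They occur independently with probability

$$\beta=\alpha_j^2w(1-w)\in[w/(2L^2),\,w].$$

Take $\ell=2\lceil3/\beta\rceil$ and look at the first marked pair. There are three unfavourable events.

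* No pair is marked. This has probability at most $e^{-3}<1/20$.
* The point $z_l$ used by $\varepsilon_i$ is not isolated. This has probability at most $1/20$.
* $|g_{i+1}-g_i|>r$. At most $(T/4r)^p$ pairs have this property, so the probability is at most $w(T/4r)^p\le1/20$.

Suppose none of these occurs. The point $y=\pm z_l$ used by $\varepsilon_i$ then satisfies

$$|X_i-y|\le6T,\qquad\operatorname{dist}(X_i-X_{i+1}-y,\ \eta\mathbb Z)\le3r.$$

By isolation it is the only point of $Q_j$ that does so. It can therefore be found, and $X_i-y$ determines $g_i$ to within $r<t/4$. Comparing $X_i-y$ with $t/2$ gives a test whose two error probabilities are less than $1/4$. This proves (16).

In the definition of $\Theta_n(F)$, use the bound $t^2$ for $t\le\eta/D$, (16) for $\eta/D\le t\le T$, and (4) for $t\ge T$. This gives

$$\Theta_n(F)\le C\eta^2\max\{D^{-2},\ L^2D^{|p-2|-p-1},\ D^{-p}\}\le CL^2\eta^2/D.$$

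By Theorem 1, on $\Omega_j$ and for large $j$,

$$R_n^*(F)\le CL^4\eta^2/D\le n^{-2/(p+2)-\kappa},\qquad\kappa=\frac{\gamma}{2(p+2)}. \tag{17}$$

*The risk when $F$ is unknown.* Condition on the points of all stages other than $j$. Let $\bar F$ be obtained from $F$ by replacing $Q_j$ with the uniform law $U$ on $\{B\le|y|\le2B\}$. For a law $G$ write

$$h(G)=\int\big(\sqrt{dG}-\sqrt{d(G*\delta_\eta)}\big)^2,\qquad\eta=\eta_j.$$

This functional is convex, is at most 2, and does not increase under convolution.

The square roots of the density of $S_k$ and of the weights of $P_k$ are formed from tent functions. Also, $\eta\in\eta_k\mathbb Z$ for $k\ge j$. It follows that

$$h(S_k)\le C\eta^2/r_k^2,\qquad h(P_k)\le C\eta^2/A_k^2\quad(k\ge j).$$

In addition $h(U)\le2\eta/B\le8L\eta$. Using (15), the inequalities $w_k\le\eta_k$, and the convergence of $\sum\alpha_kA_k^{-2}$, we find

$$h(\bar F)\le C\eta^2\sum_{k<j}r_k^{-2}+C\eta^2\sum_{k\ge j}\alpha_kA_k^{-2}+8Lw\eta+2\sum_{k>j}w_k\le CL\eta^2.$$

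Now put $\ell=\lfloor\eta^{-2}/L^2\rfloor$. Then

$$\mathrm{TV}(\bar F^\ell,\bar F^\ell*\delta_\eta)\le\sqrt{\ell\,h(\bar F)}\le CL^{-1/2}. \tag{18}$$

Take $N=\lfloor\eta^{-p}\rfloor$ consecutive windows of $\ell$ design points, starting at $x_1$. They fit, since $N\ell\le n$. Let $\mu$ equal $\eta\omega_s$ on the interval covered by window $s$, where the $\omega_s$ are independent fair bits, and let it vanish after the last window. It has at most $N$ jumps, each of size $\eta$, so $\mu\in V_p$. Let $\hat\omega_s$ be the guess obtained by comparing the average of $\hat\mu_n$ over that interval with $\eta/2$.

Generate each error by first choosing its component. If the component is $Q_j*S_j$, choose next a label $l\le K$, a sign and the smoothing variable. Say that window $s$ has a *collision* if a label used by one of its indices is also used by another index, inside or outside the window. The probability of a collision is at most

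$$\ell nw^2/K\le C/D.$$

Modify the errors of window $s$ by replacing each occurrence of a point $z_l$ with a fresh uniform variable on $[B,2B]$. Given the components and labels, and in the absence of a collision, this does not change the joint law of all the errors, averaged over $z_1,\dots,z_K$. So the modification changes that law by at most $C/D$ in total variation. After the modification, the errors of window $s$ have law $\bar F^\ell$ and are independent of the others. By (18),

$$P(\hat\omega_s\ne\omega_s)\ge\tfrac12-CL^{-1/2}-C/D. \tag{19}$$

Denote

$$\xi_j=\frac1N\sum_{s=1}^NP(\hat\omega_s\ne\omega_s\mid\text{the points of all stages}).$$

Then $0\le\xi_j\le1$, and $E\xi_j\ge\frac12-o(1)$ by (19). Hence $P(\xi_j\ge\frac14)\ge\frac13-o(1)$. For all large $j$ the event $\Omega_j\cap\{\xi_j\ge\frac14\}$ therefore has probability at least $1/4$. It follows that, with probability at least $1/4$, infinitely many of these events occur.

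Fix a realization of the points for which they do. This fixes $F$. A wrong guess costs at least $\ell\eta^2/(4bn)$ in integrated squared error. For the corresponding sample sizes $n=n_j$ we thus have

$$R_n(\hat\mu_n,F)\ge\xi_jN\frac{\ell\eta^2}{4bn}\ge\frac{\eta^2}{CL^2}.$$

Together with (17), this proves the theorem. $\square$

**Remark.** The estimator of Theorem 2 searches through exponentially many candidates, and no claim is made about computing it efficiently. The optimal powers of $\ln n$ and the largest possible $\kappa$ are not determined here. Both lower bounds use the fact that $V_p$ contains functions with many small jumps. The theorems therefore do not give the corresponding threshold for Hölder balls.

## References

1. E. Nadaraya, Limit distribution of the integrated squared error of trigonometric series regression estimator. *Georgian Math. J.* **1**(1994), No. 2, 197-212.

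2. N. Wiener, The quadratic variation of a function and its Fourier coefficients. *J. Math. and Phys.* **3**(1924), 72-94.

3. C. Stein, Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1**(1956), 187-195.

4. C.J. Stone, Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3**(1975), 267-284.

5. O. Linton and Z. Xiao, A nonparametric regression estimator that adapts to error distribution of unknown form. *Econometric Theory* **23**(2007), 371-413.

6. P. Hall and I. Van Keilegom, Nonparametric "regression" when errors are positioned at end-points. *Bernoulli* **15**(2009), 614-633.

7. M. Jirak, A. Meister, and M. Reiß, Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.* **42**(2014), 1970-2002.

8. Y. Baraud, L. Birgé, and M. Sart, A new method for estimation and model selection: $\rho$-estimation. *Invent. Math.* **207**(2017), 425-517.

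9. S. Gupta, J.C.H. Lee, and E. Price, Finite-sample symmetric mean estimation with Fisher information rate. *Proc. 36th Conference on Learning Theory,* 2023.

10. S. Compton and G. Valiant, Attainability of two-point testing rates for finite-sample location estimation. *Preprint,* 2025.

11. S. Compton and T. Schramm, Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. *arXiv:2608.18402,* 2026.

12. L. Le Cam, Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1**(1973), 38-53.

13. L. Birgé, Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65**(1983), 181-237.

14. D.L. Donoho and R.C. Liu, Geometrizing rates of convergence, II. *Ann. Statist.* **19**(1991), 633-667.

15. P. Assouad, Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I* **296**(1983), 1021-1024.

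16. S. Ghosal and A.W. van der Vaart, Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29**(2001), 1233-1263.

17. A. Nemirovski, Topics in non-parametric statistics. *Lecture Notes in Math.* **1738**, *Springer, Berlin,* 2000, 85-277.
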